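# Uniform Probability Estimation for Short Summaries of a Sample, with Applications to Prediction and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A symbol's multiplicity is a short summary of an i.i.d. sample. We show that combined probabilities can be estimated uniformly over all distributions for arbitrary short summaries, provided they are computed separately on several blocks of the sample.

Consequently, if an order-invariant learning rule can make each single prediction in one pass with $s$ bits of memory, then its risk under a bounded loss can be estimated from its own $n$ training points with mean squared error $O(s^3\log^9 n/n)$. No stability, capacity bound or linear structure is assumed. Exponential tail bounds hold at the cost of a factor $n^{o(1)}$. We also estimate the error of any combination of two or more arbitrary binary classifiers trained on disjoint equal blocks. The estimators are not computationally efficient.

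**Keywords:** Good-Turing estimators, error estimation, cross-validation, streaming, competitive classification

## 1. Introduction

Good-Turing estimation and error estimation ask the same question. A sample selects a set, such as the symbols seen $\mu$ times or the points that a trained classifier mislabels. Can that sample also reveal the set's probability?

The two standard answers are the empirical estimator and the leave-one-out estimator, of which Good-Turing is an instance. For the probabilities $M_\mu$ of the symbols seen $\mu$ times, Acharya, Jafarpour, Orlitsky and Suresh (2013) showed that both are suboptimal. They obtained the optimal uniform rate by exploiting the form of the Poisson distribution.

We identify a much more general reason for uniform estimability. Multiplicities together determine the sample up to order. For any one symbol, however, each part of the sample contributes only a few bits. This property is sufficient, whatever the bits are and however they are computed. Our results are as follows.

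1. We estimate the combined probabilities of arbitrary $s$-bit summaries of disjoint equal blocks. Two blocks give a polynomial rate, and $\Theta(\log n)$ blocks covering the sample give mean squared error $\widetilde O(s^3/n)$.
2. We estimate, at the same rate, the bounded-loss risk of every order-invariant rule that makes each prediction in one pass with $s$ bits of memory. For polylogarithmic $s$, this matches an independent test set of size $n$ up to logarithms.
3. We prove exponential tail bounds. One can therefore choose among $T$ such rules, all trained on the entire sample, with excess risk $s^{3/2}n^{-1/2+o(1)}\log (2T)$.
4. We estimate the error of any combination of $h\ge2$ arbitrary binary classifiers trained on disjoint equal blocks, and compete with the best combination. For $h=1$, uniform error estimation is impossible.

Sections 2–4 give the results on probability estimation, prediction and classification. Section 5 constructs and analyzes the estimator, and the appendices contain the remaining proofs. Logarithms are natural, and $C$ denotes absolute constants.

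## 2. Probability estimation

### 2.1. Background

Let $Z^n$ be drawn i.i.d. from an unknown distribution $p$ on a countable set $\mathcal Z$, and write $pf=\sum_zp_zf(z)$. No bound below depends on $p$ or on $\mathcal Z$.

Fix $h$ disjoint sets of $m$ sample positions each, and call the corresponding subsamples the *blocks* $B_1,\dots,B_h$. An *$s$-bit summary* is any function
$$S_i:\mathcal Z\times\mathcal Z^m\to\Sigma,\qquad|\Sigma|\le2^s,\quad s\ge1 .$$
Thus $S_i(z,B_i)$ is what block $i$ reports about the point $z$. Let $S(z)=(S_1(z,B_1),\dots,S_h(z,B_h))$. For $F:\mathcal Z\times\Sigma^h\to[-1,1]$, we wish to estimate the random quantity
$$M(F)=\sum_zp_z\,F(z,S(z)).$$
The estimator knows $F$ and the functions $S_i$, and sees only $Z^n$. Sample points outside the blocks may influence $F$ and the $S_i$ in any way, since all proofs condition on them.

If $S_i(z,B_i)$ counts the appearances of $z$ in $B_i$, and $F$ indicates that the total count is $\mu$, then $M(F)=M_\mu$.

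### 2.2. Previous results

Good (1953) introduced the estimation of $M_\mu$. McAllester and Schapire (2000) and Drukh and Mansour (2004) proved uniform error bounds. Acharya et al. (2013) showed that the optimal $\ell_1$ error for the vector $(M_\mu)$ is $\widetilde\Theta(n^{-1/4})$, whereas switching between the empirical and Good-Turing estimators gives $\widetilde\Theta(n^{-1/6})$.

This line of work led to competitive distribution estimation (Orlitsky and Suresh, 2015; Han et al., 2025). Nakul et al. (2025) treated mixing sequences. Yi and You (2026) found the minimax squared error at each multiplicity, including when each selected symbol brings along a known neighborhood. In all these works the target is defined through symbol counts.

### 2.3. New results

For an integer $k\ge1$ and $0<\varepsilon\le1/k$, put
$$\Delta=k^4\left(\varepsilon^k+\frac{s^3\log(2km)}{\varepsilon^3m}\right).$$

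**Theorem 1.** *Given $s$-bit summaries of $2k$ blocks of size $m$, there is a randomized estimator $\widehat M(F)$, linear in $F$, such that for every $p$ and every $F$ with $|F|\le1$,*
$$\mathbb E\big(\widehat M(F)-M(F)\big)^2\le C\Delta .$$

For fixed $k$ and $s$, optimizing $\varepsilon$ gives $\widetilde O(m^{-k/(k+3)})$. Taking $k=\lceil\log n\rceil+2$, $\varepsilon=1/k$ and $m=\lfloor n/2k\rfloor\ge1$ gives
$$\Delta\le C\,\frac{s^3\log^9n}{n}. \tag{1}$$
Order $1/n$ is unavoidable even when $F$ ignores the summaries.

More blocks give exponential tails.

**Theorem 2.** *Given $s$-bit summaries of $2kq$ blocks of size $m$, there is a randomized estimator $\widetilde M(F)$ such that for every $p$ and every $F$ with $|F|\le1$,*
$$\Pr\Big(\big(\widetilde M(F)-M(F)\big)^2>Cq\,4^k\Delta\Big)\le2e^{-q}.$$

Linearity lets us estimate all combined probabilities at once.

**Corollary 3.** *In the setting of Theorem 1, let $\phi$ be any function on $\mathcal Z\times\Sigma^{2k}$, and let $M_\mu=p\{z:\phi(z,S(z))=\mu\}$. Then $\widehat M_\mu=\widehat M(\mathbb 1\{\phi=\mu\})$ satisfies*
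$$\mathbb E\sum_\mu(\widehat M_\mu-M_\mu)^2\le C\Delta .$$

**Proof.** Apply Theorem 1 to $F=\xi_\phi$, where the $\xi_\mu$ are independent uniform signs, and average over the signs. ∎

Ordinary multiplicities have $s=O(\log n)$ and take at most $\sqrt{2n}+1$ values, all known from the sample. Restricting the estimate to these values and applying Cauchy-Schwarz gives expected $\ell_1$ error $\widetilde O(n^{-1/4})$. The $\ell_1$ exponent of Acharya et al. thus follows without any property of the Poisson distribution.

## 3. Prediction

### 3.1. Background

Let $f(z;Z^n)\in[0,1]$ be the loss at the test point $z$ of a rule trained on $Z^n$. Its risk is
$$L=\sum_zp_zf(z;Z^n).$$
We want the risk of the predictor actually obtained, rather than its average over training sets.

Call the rule an *$s$-bit rule* if, for each $z$, the following hold.

- The value $f(z;Z^n)$ is unchanged when the sample is permuted.
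- The value can be computed by a deterministic machine with at most $2^s$ states that reads the sample once. The machine may depend arbitrarily on $z$.

The memory bound concerns one prediction, so the predictor as a whole may memorize the sample. Histogram rules with any number of cells and binary labels have $s=O(\log n)$. Weighted majority votes with any kernel taking $b$-bit integer values have $s=O(b+\log n)$. Votes among the $j$ nearest neighbors, with binary labels, $b$-bit distances and ties broken by label, have $s=O(jb)$. The class also contains every order-invariant nonlinear update of a short state.

### 3.2. Previous results

The main distribution-free guarantees rest on one of two assumptions.

The first is that the whole predictor comes from a small class or carries little information about the sample. The empirical risk is then accurate (Devroye, Györfi and Lugosi, 1996; Xu and Raginsky, 2017; Bassily et al., 2018).

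The second is stability, which makes leave-one-out accurate (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002). For histogram and regular kernel rules this gives mean squared error $O(n^{-1/2})$, an order that leave-one-out can attain (Devroye and Wagner, 1979; Devroye et al., 1996, Chapter 24). Nachum, Urbanke and Weinberger (2026) study related limits of cross-validation through the majority rule.

Gastpar et al. (2023, 2024) showed that some rules have no accurate risk estimator, and asked which rules do. They gave a sufficient stability condition and a reformulation in terms of conditional variance. An $s$-bit rule need satisfy neither classical assumption (Example 7). We know of no earlier uniformly consistent estimator for this class.

### 3.3. New results

**Theorem 4.** *Let $n\ge2$ and $0<\delta<1$. For every $s$-bit rule there are estimators $\widehat L$ and $\widetilde L$, using only its training sample and independent coins, such that for every $p$,*
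$$\mathbb E(\widehat L-L)^2\le\frac{Cs^3\log^9n}{n},$$
*and, with probability at least $1-\delta$,*
$$|\widetilde L-L|\le e^{C\sqrt{\log n}}\,\frac{s^{3/2}\log(2/\delta)}{\sqrt n}.$$

Given $T$ such rules, apply the second bound with $\delta/T$ and choose the rule with the smallest estimate. With probability at least $1-\delta$, its risk exceeds the smallest of the $T$ risks by at most
$$2e^{C\sqrt{\log n}}\,s^{3/2}\log(2T/\delta)/\sqrt n .$$
Every candidate is trained on all $n$ points. Appendix C derives Theorem 4 from Theorems 1 and 2.

## 4. Classification

### 4.1. Background

Let $z=(x,y)$ with $y\in\{0,1\}$. Train $h$ arbitrary binary classifiers, one on each of $h$ disjoint blocks of size $m$. Combine their outputs by a function $g:\{0,1\}^h\to\{0,1\}$, and let $\mathcal E(g)$ be the error probability of the combination given the sample.

Every point in the blocks has trained one of the classifiers, so none of them is a valid test point. Omitting that classifier may change the error by a constant.

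### 4.2. Previous results

Stacking learns $g$ by cross-validation (Wolpert, 1992). Its general oracle inequalities concern classifiers retrained without a validation fold (van der Laan, Polley and Hubbard, 2007). For unstable learners these can be very different from the classifiers deployed. Acharya et al. (2013) compete without validation data, but against label-invariant classifiers only.

### 4.3. New results

**Theorem 5.** *Fix $h\ge2$ and let $k=\lfloor h/2\rfloor$. For any $h$ learning algorithms as above, there are estimators $\widehat{\mathcal E}(g)$ and a data-dependent combination $\widehat g$ such that for every $p$ and every fixed $g$,*
$$\mathbb E\big(\widehat{\mathcal E}(g)-\mathcal E(g)\big)^2\le C_h\Big(\frac{\log2m}{m}\Big)^{\frac k{k+3}},$$
$$\mathbb E\Big[\mathcal E(\widehat g)-\min_{g'}\mathcal E(g')\Big]\le C_h\Big(\frac{\log2m}{m}\Big)^{\frac k{2k+6}} .$$
*The constant $C_h$ depends only on $h$.*

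The minimum is attained by a combination designed with knowledge of both $p$ and the sample. The next result, a variant of the linear-algebraic examples of Gastpar et al., shows that two blocks are necessary.

**Lemma 6.** *For every $n$ there is an order-invariant binary classification rule, with $s=O(n\log(2n))$, for which every risk estimator has mean squared error at least $1/6$ under some $p$.*

Lemma 6 also shows that the exponent of $s$ in the first bound of Theorem 4 cannot be less than 1. We leave open its best value in $[1,3]$. We also leave open the cases of order-dependent streaming rules and of blocks that exchange messages.

## 5. Analysis of probability estimation

### 5.1. Limitations of the empirical and leave-one-out estimators

**Example 7.** Let $z=(x,y)$, where $x$ is uniform on an alphabet much larger than $n^2$ and $y$ is an independent fair bit. Let the loss be 1 if $z$ appears in the sample, and $y\oplus y_1\oplus\dots\oplus y_n$ otherwise. This is a 2-bit rule with risk close to $1/2$. The empirical estimate is 1. With high probability, the leave-one-out estimate is the parity of all the labels, and hence 0 or 1. ∎

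The remedy here is to replace some training points while preserving the parity, and then test on the removed points. In general we do not know what to preserve. We therefore preserve the summaries at a random number of reference points. The replacements and references are borrowed from another block.

Borrowing introduces a bias. We repeat the construction on the remaining error, using a new pair of blocks and more references each time, so that the biases multiply. Preserving more summaries makes the removed points less reliable for testing. This cost is offset by cancellation from the earlier stages.

Several ingredients are known. Conditioning on a random number of variables to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). Conditioning on unordered pairs of points appears in Steinke and Zakynthinou (2020). We use superadditivity of information as in Bar-Yossef et al. (2004), and sequential Pinsker bounds as in Marton (1996). Multiplying biases is the principle behind higher-order influence functions (Robins et al., 2008).

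### 5.2. Summary-preserving replacements

Set
$$J=\lceil4s/\varepsilon\rceil,\qquad t=\lfloor m/(2J)\rfloor,\qquad r_b=\min\{t,\lceil s\varepsilon^{-b-1}\rceil\}.$$
If $t=0$, then $\Delta$ exceeds a positive constant and both theorems are trivial. Otherwise $t\ge m\varepsilon/(20s)$.

*Stage* $b\in\{1,\dots,k\}$ uses the blocks $A=B_{2b-1}$ and $X=B_{2b}$. Write
$$\sigma(z)=S_{2b-1}(z,A),\qquad\tau(z,x)=S_{2b}(z,x),\qquad\tau(z)=\tau(z,X),$$
adding the subscript $b$ when needed. The stage proceeds as follows.

1. Fix $J$ disjoint chunks of $2t$ positions in $A$, and choose one uniformly. Call its points $Y_1,\dots,Y_t,V_1,\dots,V_t$.
2. Choose $\rho$ uniformly from $\{0,\dots,r_b-1\}$, and let $W(x)=(\tau(V_i,x))_{i\le\rho}$.
3. For $c\in\{0,1\}^t$, obtain $X^c$ from $X$ by replacing $X_j$ with $Y_j$ whenever $c_j=1$. Let
$$\mathcal K=\{c:W(X^c)=W(X)\}.$$
This set contains $0$.
4. Let $\pi(z)$ be the distribution of $\tau(z,X^c)$ for $c$ uniform in $\mathcal K$.

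For the analysis, list each pair $\{X_j,Y_j\}$, $j\le t$, in an order chosen by a hidden fair coin. Let $\mathcal C$ be generated by these listed pairs, $X_{t+1},\dots,X_m$, the chunk index, the $V_i$, $\rho$ and $W(X)$. A stage includes its blocks and all its coins, so different stages are independent.

**Lemma 8.** *In stage $b$ the following hold.*

*(a) Given $\mathcal C$, the distribution of $\tau(z)$ is $\pi(z)$.*

*(b) $\mathbb E\log(2^t/|\mathcal K|)\le r_bs$.*

*(c) For fixed $z_1,\dots,z_u$,*
$$I\big((\tau(z_i))_{i\le u};(\sigma(z_i))_{i\le u}\mid\mathcal C\big)\le u\varepsilon/4 .$$

*(d) For fixed $z$, the average of $I(\tau(z);(\tau(y_i))_{i\le u}\mid\mathcal C)$ over independent $y_1,\dots,y_u\sim p$ is at most $us/r_b$.*

The proof is in Appendix B.

Define signed measures on $\Sigma^2$ and $\Sigma^{2b}$ by
$$\kappa_b(z)=\delta_{\sigma_b(z)}\otimes\big(\delta_{\tau_b(z)}-\pi_b(z)\big),\qquad\kappa_{\le b}(z)=\kappa_1(z)\otimes\dots\otimes\kappa_b(z).$$
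Write $\langle\kappa,G\rangle$ for the integral of $G$, with $\langle\kappa_{\le0},G\rangle=G$.

**Lemma 9.** *For fixed $z$ and fixed $G:\Sigma^{2b}\to[-1,1]$,*
$$|\langle\kappa_{\le b}(z),G\rangle|\le2^b\qquad\text{and}\qquad\mathbb E\langle\kappa_{\le b}(z),G\rangle^2\le(1+\varepsilon)^b\le e .$$

This is also proved in Appendix B.

### 5.3. Proposed estimator

Let
$$f_b(z,c)=\Big\langle\kappa_{\le b-1}(z),\,F\big(z,\ \cdot\ ,\sigma_b(z),\tau_b(z,X_b^c),\sigma_{b+1}(z),\tau_{b+1}(z),\dots,\tau_k(z)\big)\Big\rangle,$$
and let $R(z)=\langle\kappa_{\le k}(z),F(z,\cdot)\rangle$.

We have $f_1(z,0)=F(z,S(z))$. The difference $f_b(z,0)-\operatorname{avg}_{c\in\mathcal K_b}f_b(z,c)$ equals $f_{b+1}(z,0)$ for $b<k$, and equals $R(z)$ for $b=k$. Hence
$$M(F)=\sum_{b=1}^k\operatorname*{avg}_{c\in\mathcal K_b}\,pf_b(\cdot,c)+pR. \tag{2}$$
We drop the last term and test each other term on the points it removed:
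$$\widehat M(F)=\sum_{b=1}^k\operatorname*{avg}_{c\in\mathcal K_b}\ \frac2t\sum_{j=1}^tc_j\,f_b(X_{b,j},c). \tag{3}$$

### 5.4. Cancellation

The following notion tracks second moments and tails together. A random variable $U=U(F)$ has *size at most $v$* if there is a random variable $\Lambda\ge0$, not depending on $F$, with $\mathbb E\Lambda^2\le v^2$, such that for all $|F|\le1$,
$$\mathbb EU^2\le ev^2,\qquad\mathbb E\exp\!\Big(\frac{U^2}{4^{k+1}\Lambda^2}\Big)\le2 .$$
Here $0/0=0$. Fact 14 in Appendix A shows that sizes add, survive conditional expectation, and are small for martingales.

Put $N=2t$, $\ell=\log(2kt^2)$, $g_0=N$, and
$$g_b=\Big\lceil\frac{4s}\varepsilon\Big(\frac{4t}{r_b}+\ell\Big)\Big\rceil\quad(b\ge1),\qquad\gamma_b=t\varepsilon^b+\frac{s\ell}\varepsilon\quad(b\ge0).$$
Then $g_b\le C\gamma_b$ for all $b\ge0$.

Given a list $y=(y_1,\dots,y_N)$, color its indices independently and uniformly with $g_b$ colors. Let $\Psi_{b,i}(y)$ be the average, over colorings, of
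$$I\big(\tau_b(y_i);\,(\tau_b(y_j):j\ne i,\ j\text{ has the color of }i)\mid\mathcal C_b\big).$$
Call the list *good* if $\Psi_{b,i}(y)\le\varepsilon/4$ for all $1\le b\le k$ and all $i$.

**Lemma 10.** *An i.i.d. list from $p$ is good with probability at least $1-1/t$.*

The proof is in Appendix B. The next lemma is the main step. It replaces the factor $\sqrt N$ given by Cauchy-Schwarz with roughly $\sqrt{\gamma_b}$, even for weights chosen after seeing the list.

**Lemma 11.** *Let $y$ be an i.i.d. list from $p$. Let $G_i:\Sigma^{2b}\to[-a_i,a_i]$ be random functions, where the weights $a_i\in[0,3]$ do not depend on $F$. Suppose $(y,G,a)$ is independent of stages $1,\dots,b$. Then*
$$U=\sum_{i=1}^N\langle\kappa_{\le b}(y_i),G_i\rangle$$
*has size at most $C(b+1)\sqrt{\gamma_b\,\mathbb E\|a\|_2^2}+6\sqrt t$.*

**Proof.** By Lemmas 9 and 10, the contribution of lists that are not good has size at most $6\sqrt t$, with $\Lambda=3N\cdot\mathbb 1\{y\text{ is not good}\}$.

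It remains to treat weights that vanish unless $y$ is good. For these, without the restriction $a_i\le3$, we prove by induction on $b$ that the size is at most
$$\sum_{j=0}^b\sqrt{g_j\,\varepsilon^{b-j}\,\mathbb E\|a\|_2^2}. \tag{4}$$
This suffices because $g_j\varepsilon^{b-j}\le C\gamma_b$. For $b=0$, take $\Lambda=\sqrt N\|a\|_2$.

*Decomposition.* For $b\ge1$, draw an independent coloring with $g_b$ colors, and condition on it and on $(y,G,a)$. Consider one color class, and renumber it so that $a_1\ge a_2\ge\cdots$. Within this proof, write $\sigma_i=\sigma_b(y_i)$ and $\tau_i=\tau_b(y_i)$.

Let $\nu_i$ be the conditional distribution of $\tau_i$ given $(\mathcal C_b,\sigma_{\le i},\tau_{<i})$, and let $D_i=\nu_i-\pi_b(y_i)$. Then
$$\kappa_b(y_i)=\delta_{\sigma_i}\otimes(\delta_{\tau_i}-\nu_i)+\delta_{\sigma_i}\otimes D_i .$$
This splits $U$ into a martingale part and a drift part.

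*Martingale part.* Given also the earlier stages, the first terms contribute martingale differences within each class. By Lemma 9, the $i$th lies in an interval of length $2^{k+1}a_i$. After averaging over the earlier stages, its second moment is at most $ea_i^2$. By Fact 14(c), the sum over all classes has size at most $\sqrt{g_b\mathbb E\|a\|_2^2}$.

*Drift part.* This part equals $\sum_i\langle\kappa_{\le b-1}(y_i),G_i'\rangle$, where
$$G_i'=\sum_{w\in\Sigma}D_i(w)\,G_i(\cdot,\sigma_i,w),\qquad|G_i'|\le a_i':=a_i\|D_i\|_1 .$$
The triple $(y,G',a')$ is independent of stages $1,\dots,b-1$, and $a'$ does not depend on $F$.

By Lemma 8(a), Pinsker's inequality and the chain rule,
$$\tfrac12\mathbb E\|D_i\|_1^2\le I(\tau_i;\tau_{<i}\mid\mathcal C_b)+\eta_i,\qquad\eta_i=I(\tau_i;\sigma_{\le i}\mid\tau_{<i},\mathcal C_b).$$
For each original index, the first term averages to at most $\varepsilon/4$ over colorings, because the list is good. For the second term, Lemma 8(c) gives, for every $u$,
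$$\sum_{i\le u}\eta_i\le\sum_{i\le u}I(\tau_i;\sigma_{\le u}\mid\tau_{<i},\mathcal C_b)=I(\tau_{\le u};\sigma_{\le u}\mid\mathcal C_b)\le u\varepsilon/4 .$$
The weights decrease, so summation by parts gives $\sum_ia_i^2\eta_i\le(\varepsilon/4)\sum_ia_i^2$ in each class. Therefore
$$\mathbb E\|a'\|_2^2\le\varepsilon\,\mathbb E\|a\|_2^2 .$$
Applying the induction hypothesis to the drift and adding the two sizes proves (4). ∎

### 5.5. Testing on the removed points

**Lemma 12.** *Draw $c$ uniformly from $\mathcal K_b$, and let $f=f_b(\cdot,c)$. Then*
$$U=2\sum_{j\le t}c_jf(X_{b,j})-t\,pf$$
*has size at most $Cks\sqrt{t\ell}/\varepsilon$.*

**Proof.** Write $X_j=X_{b,j}$. Introduce independent points $T_1,\dots,T_t\sim p$, and put $\theta=\frac2t\sum_jc_j-1$. Since $\sum_j(2c_j-\theta)=t$,
$$U=2\sum_jc_j\big(f(X_j)-f(T_j)\big)+\theta\sum_jf(T_j)+\sum_j(2c_j-\theta)\big(f(T_j)-pf\big). \tag{5}$$
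The last sum has size at most $3\sqrt t$, by Lemma 9 and Fact 14(c).

*Hidden signs.* For each $j$ with $c_j=1$, draw a fair sign $\xi_j$. Let $(Q_j^+,Q_j^-)$ be $(X_j,T_j)$ if $\xi_j=1$, and $(T_j,X_j)$ otherwise. Let $\mathcal D$ be generated by $c$, $A$, $X^c$ and these pairs. The function $f$ is determined by $\mathcal D$ and the other stages. Define
$$d_j=\mathbb E[\xi_j\mid\mathcal D,\text{ the preceding signs}],$$
with $d_j=0$ when $c_j=0$.

Compare our experiment with the one in which $c$ is uniform on $\{0,1\}^t$ and independent of everything else. By Lemma 8(b), the relative entropy of the first with respect to the second is at most $r_bs$.

In the second experiment, the signs are independent and uniform given $\mathcal D$, and $\mathbb Ee^{t\theta^2/4}\le\sqrt2$. The chain rule and Fact 13 therefore give, in our experiment,
$$\mathbb E\sum_jd_j^2\le2r_bs,\qquad\mathbb E\,t\theta^2\le6r_bs. \tag{6}$$

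*Martingale and drift.* The first sum in (5) equals
$$2\sum_{j:c_j=1}(\xi_j-d_j)\big(f(Q_j^+)-f(Q_j^-)\big)+2\sum_{j:c_j=1}d_j\xi_j\big(f(X_j)-f(T_j)\big).$$
The first part is a martingale given $\mathcal D$ and the other stages. By Lemma 9 and Fact 14(c), it has size at most $4\sqrt t$.

Combine the second part with $\theta\sum_jf(T_j)$. The result has the form in Lemma 11, with $b-1$ stages and the i.i.d. list $(X_1,\dots,X_t,T_1,\dots,T_t)$. The weights are $2|d_j|$ at $X_j$ and $2|d_j|+|\theta|$ at $T_j$. They do not depend on $F$, and (6) gives $\mathbb E\|a\|_2^2\le36r_bs$.

Thus $U$ has size at most $Ck\sqrt{\gamma_{b-1}r_bs}+C\sqrt t$. Finally, $r_b\le2s\varepsilon^{-b-1}$ and $r_b\le t$ imply
$$\gamma_{b-1}r_bs\le\frac{2ts^2}{\varepsilon^2}+\frac{ts^2\ell}{\varepsilon}\le\frac{Cts^2\ell}{\varepsilon^2}.\qquad∎$$

### 5.6. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For an independent i.i.d. list $y$,
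$$N\,pR=\sum_iR(y_i)-\sum_i\big(R(y_i)-pR\big).$$
By Lemma 11 with unit weights, the first sum has size at most $Ck\sqrt{\gamma_kt}$. By Fact 14(c), the second has size at most $\sqrt N$. Hence $pR$ has size at most $Ck\sqrt{\gamma_k/t}$.

Subtract (2) from (3). Apply Lemma 12 to each stage, and average over $c$ and all auxiliary randomness using Fact 14(b). It follows that $\widehat M(F)-M(F)$ has size at most $v$, where
$$v^2\le C\Big(\frac{k^4s^2\ell}{\varepsilon^2t}+k^2\varepsilon^k\Big)\le C\Delta .$$
Here we used $t\ge m\varepsilon/(20s)$ and $\ell\le2\log(2km)$. The associated $\Lambda$ is a function of the $2k$ blocks and the estimator's coins. ∎

**Proof of Theorem 2.** Divide the blocks into $q$ groups of $2k$. For group $i$, regard the other groups' summaries as part of $F$, and form the estimator $\widehat M_i$ of Theorem 1 with independent coins. Each $\widehat M_i$ estimates the same quantity $M(F)$. Let $\widetilde M(F)$ be their median.

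The errors may be dependent. Their scales $\Lambda_i$, however, do not depend on $F$, and so are independent. Each exceeds $\sqrt{32}\,v$ with probability at most $1/32$. The probability that at least half do so is at most $2^q32^{-q/2}\le e^{-q}$.

Conditioning on the other groups and using the definition of size,
$$\Pr\big((\widehat M_i-M(F))^2>2q\,4^{k+1}\Lambda_i^2\big)\le2e^{-2q}.$$
The union of these $q$ events has probability at most $e^{-q}$. Outside the two exceptional events, more than half the estimates have squared error at most $64q\,4^{k+1}v^2$, and so does their median. ∎

## Appendix A. Useful facts

**Fact 13.** *The following standard inequalities hold.*

- *(Pinsker) $\|P-Q\|_1^2\le2D(P\|Q)$.*
- *(Donsker-Varadhan) $\mathbb E_PU\le D(P\|Q)+\log\mathbb E_Qe^U$.*
- *(Azuma-Hoeffding) Let $U$ be a sum of martingale differences, the $i$th lying, given the past, in an interval of deterministic length $2w_i$. Then $\mathbb Ee^{\lambda U}\le e^{\lambda^2\|w\|_2^2/2}$ for all real $\lambda$. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{U^2/(4\|w\|_2^2)}\le\sqrt2$.*

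**Fact 14.**

*(a) If $U_i$ has size at most $v_i$, then $\sum_iU_i$ has size at most $\sum_iv_i$.*

*(b) Conditional expectation given a σ-field that does not depend on $F$ does not increase size.*

*(c) Let a σ-field $\mathcal G$ determine weights $a_i$ and a partition of the indices into at most $g$ classes, neither depending on $F$. Suppose that, given $\mathcal G$, the variables $U_i$ in each class are martingale differences for some filtration. Suppose also that $U_i$ lies, given the past, in an interval of length $2^{k+1}a_i$, and that $\mathbb E[U_i^2\mid\mathcal G]\le ea_i^2$. Then $\sum_iU_i$ has size at most $\sqrt{g\,\mathbb E\|a\|_2^2}$.*

**Proof.** (a) Minkowski's inequality bounds the second moment. Discard terms with $v_i=0$, and put $w_i=v_i/\sum_jv_j$ and $\Lambda^2=\sum_i\Lambda_i^2/w_i$. Then $\mathbb E\Lambda^2\le(\sum_iv_i)^2$, and Cauchy-Schwarz gives
$$\Big(\sum_iU_i\Big)^2\Big/\Lambda^2\le\sum_iw_iU_i^2/\Lambda_i^2 .$$
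Convexity of the exponential finishes the proof.

(b) For the σ-field $\mathcal H$, take $\bar\Lambda^2=\mathbb E[\Lambda^2\mid\mathcal H]$. Then $\mathbb E[U\mid\mathcal H]^2/\bar\Lambda^2\le\mathbb E[U^2/\Lambda^2\mid\mathcal H]$. Jensen's inequality gives both required bounds.

(c) Let $\Lambda$ be the sum over classes of the $\ell_2$ norms of their weights, so $\Lambda\le\sqrt g\|a\|_2$. Condition on $\mathcal G$. Orthogonality within classes and Minkowski's inequality across classes bound the second moment by $e\Lambda^2$. Fact 13 within classes and convexity across classes give the exponential bound. ∎

## Appendix B. Proofs of results in Section 5

### B.1. Proof of Lemma 8

*(a) and (b).* Let $\mathcal C_0$ be defined as $\mathcal C$ but without $W(X)$. The points $X_j$ and $Y_j$ are i.i.d., so the hidden coins $\omega\in\{0,1\}^t$ are uniform given $\mathcal C_0$. Given $\mathcal C_0$, we can write $X=x(\omega)$, and then $X^c=x(\omega\oplus c)$.

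Revealing $W(X)$ makes $\omega$ uniform on the corresponding fiber, which is $\omega\oplus\mathcal K$. This proves (a). The conditional probability of that fiber is $|\mathcal K|/2^t$, so
$$\mathbb E\log(2^t/|\mathcal K|)=H(W(X)\mid\mathcal C_0)\le r_bs .$$

*(c).* Write $\boldsymbol\sigma=(\sigma(z_i))_{i\le u}$ and $\boldsymbol\tau=(\tau(z_i))_{i\le u}$, and let $A^{(1)},\dots,A^{(J)}$ be the chunks. The pair $(\boldsymbol\tau,\mathcal C)$ is a function of the chunk index, the chosen chunk, and variables independent of $A$ and that index. Since the chunks are independent,
$$I(\boldsymbol\tau;\boldsymbol\sigma\mid\mathcal C)\le I(\boldsymbol\sigma;\boldsymbol\tau,\mathcal C)\le\frac1J\sum_{j=1}^JI(\boldsymbol\sigma;A^{(j)})\le\frac{H(\boldsymbol\sigma)}J\le\frac{us}J\le\frac{u\varepsilon}4 .$$

*(d).* Let $\mathcal P$ consist of the listed pairs and $X_{t+1},\dots,X_m$. Extend the references to an infinite i.i.d. sequence, and put
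$$\varphi(j)=H\big(\tau(z)\mid\mathcal P,(V_i,\tau(V_i))_{i\le j}\big)\in[0,s].$$
The chunk index and the unused references are independent of everything else in this expression. The $y_i$ act as $u$ further references. The required average is therefore
$$\frac1{r_b}\sum_{\rho=0}^{r_b-1}\big(\varphi(\rho)-\varphi(\rho+u)\big)=\frac1{r_b}\sum_{j=0}^{u-1}\big(\varphi(j)-\varphi(j+r_b)\big)\le\frac{us}{r_b}.\qquad∎$$

### B.2. Proof of Lemma 9

The first bound follows from $\|\kappa_b(z)\|_1\le2$.

For the second, use induction on $b$. Regard
$$H(v,w)=\langle\kappa_{\le b-1}(z),G(\cdot,v,w)\rangle,\qquad v,w\in\Sigma,$$
as a vector in the $L^2$ space of the earlier stages. Its norm is at most $\beta=(1+\varepsilon)^{(b-1)/2}$.

Let $D$ be the distribution of $\tau_b(z)$ given $(\mathcal C_b,\sigma_b(z))$, minus $\pi_b(z)$. Under this conditioning, the vector $\langle\kappa_b(z),H\rangle$ has variance at most $\beta^2$ and a mean of norm at most $\beta\|D\|_1$. By Lemma 8(a), Lemma 8(c) and Pinsker's inequality, $\mathbb E\|D\|_1^2\le\varepsilon$. The second moment is thus at most $(1+\varepsilon)\beta^2$. Finally, $(1+\varepsilon)^b\le e$ since $\varepsilon\le1/k$. ∎

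### B.3. Proof of Lemma 10

Fix $b$, $i$, $y_i$ and a coloring of the other indices. For each color $\alpha$, let $I_\alpha\in[0,s]$ be the mutual information, given $\mathcal C_b$, between $\tau_b(y_i)$ and the values of $\tau_b$ at the other points of that color.

As functions of the random list, the $I_\alpha$ are independent. By Lemma 8(d), $\sum_\alpha\mathbb EI_\alpha\le Ns/r_b$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_\alpha I_\alpha/s\Big)\le e^{4t/r_b}.$$
The color of $i$ is uniform, so $g_b\Psi_{b,i}$ is the average of $\sum_\alpha I_\alpha$ over colorings. Jensen's and Markov's inequalities give
$$\Pr\big(g_b\Psi_{b,i}/s>4t/r_b+\ell\big)\le e^{-\ell}.$$
Outside this event, $\Psi_{b,i}\le\varepsilon/4$. A union bound over $b$ and $i$ gives failure probability at most $kNe^{-\ell}=1/t$. ∎

## Appendix C. Prediction

We prove Theorem 4. The reduction to block summaries follows the idea of Feldman et al. (2010).

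Let $S_i(z,B)$ be the state of the machine for $z$ after reading the block $B$ from its initial state. Two blocks with the same state are interchangeable at the start of the sample. By order invariance, they are interchangeable in any position. Replacing blocks one at a time shows that $f(z;Z^n)$ is a function of $z$, the block summaries and the leftover points. Extend this function by zero to unattainable summaries and call it $F$. Then $L=M(F)$, for any number of equal blocks.

The mean squared error bound follows from Theorem 1 and (1).

For the tail bound, apply Theorem 2 with
$$k=\lceil\sqrt{\log n}\rceil,\qquad\varepsilon=e^{-k},\qquad q=\lceil\log(2/\delta)\rceil,\qquad m=\lfloor n/(2kq)\rfloor .$$
Then $\varepsilon^k\le1/n$, and $Cq4^k\Delta\le e^{C'\sqrt{\log n}}q^2s^3/n$ for an absolute constant $C'$.

In either case, if $m=0$ the claimed bound exceeds 1 for a suitable constant, and there is nothing to prove. ∎

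## Appendix D. Classification

### D.1. Proof of Theorem 5

Let $S_i(z,B_i)$ be the $i$th classifier's output, so $s=1$. Condition on any coins used by the learners. If $h$ is odd, treat the last block as lying outside the blocks.

Let $M_{w,y}$ be the probability that a new point has output vector $w\in\{0,1\}^h$ and label $y$. Corollary 3, with $\varepsilon=k^{-1}(\log(2m)/m)^{1/(k+3)}$, gives
$$\mathbb E\|\widehat M-M\|_1^2\le2^{h+1}\,\mathbb E\|\widehat M-M\|_2^2\le C_h\Big(\frac{\log2m}m\Big)^{k/(k+3)}.$$

We have $\mathcal E(g)=\sum_wM_{w,1-g(w)}$. Define $\widehat{\mathcal E}(g)$ by the same formula with $\widehat M$, and let $\widehat g$ minimize it. Then $|\widehat{\mathcal E}(g)-\mathcal E(g)|\le\|\widehat M-M\|_1$ for all $g$, so $\widehat g$ has excess error at most $2\|\widehat M-M\|_1$. Both claims follow. ∎

### D.2. Proof of Lemma 6

Choose a prime $Q\in[10n^2,20n^2]$. Features are pairs $(u,v)\in\mathbb F_Q^2$, and every label is 0.

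If the sample's first coordinates are distinct, the rule finds the polynomial of degree less than $n$ through the sample, and predicts 1 exactly on its graph. Otherwise it predicts 0. The rule is order-invariant, and storing the sample takes $O(n\log(2n))$ bits.

With probability $1/2$, let the features be uniform on $\mathbb F_Q^2$. Otherwise, let them be uniform on the graph of a uniformly random polynomial of degree less than $n$.

In both cases the first coordinates are distinct with the same probability, which is at least $0.95$. Given this event, the sample has the same distribution in both cases, while the risk is $1/Q$ in the first case and 1 in the second. Every estimator therefore has average squared error at least
$$0.95\,(1-1/Q)^2/4>1/6.\qquad∎$$
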